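# Goodness-of-Fit Testing for Groupwise Sphericity under Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors of a large panel are often modelled as uncorrelated, with one variance per group. A recent proposal measures the misfit of this model by a normalized spectral norm $\mathcal S$. If the dimension $p$ is comparable to the sample size $n$, a phase transition makes it impossible to estimate $\mathcal S$ consistently in general. We ask what changes when the correlations are nonnegative but otherwise arbitrary, and the misfit is determined by the largest eigenvalue. We show that $\mathcal S$ is then uniformly consistently estimable if and only if $p\le n\exp(o(\sqrt{\log n}))$. On the critical scale $\log(p/n)\sim\sqrt{\kappa\log n}$ we find the exact detection boundary, provided every group has at least two members. For a tolerance $\Delta\le1$, the hypothesis $\mathcal S\le\Delta$ can be tested consistently against $\mathcal S\ge\Delta'$ if $\Delta'>\Delta\cosh\kappa$, and no test improves on guessing if $\Delta'<\Delta\cosh\kappa$. The positive results need only bounded kurtosis, with no spike, eigengap, sparsity or independent components.

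## 1 Introduction

Cross-sectional dependence in panels often has a known sign. Common shocks, spillovers between neighbours and shared exposures tend to make units move together. Which units are affected, and how strongly, is usually much less clear. It is therefore natural to ask whether the sign alone helps in judging how far the errors are from a simple covariance model.

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ be i.i.d. with mean $\mu$ and covariance matrix $\boldsymbol\Sigma$. The coordinates are divided into $L$ known groups of sizes $\ell_1,\dots,\ell_L$. Write $\sigma_i^2$ for the average variance in group $i$, and set
$$\mathbf D=\operatorname{diag}(\sigma_1^2\mathbf I_{\ell_1},\dots,\sigma_L^2\mathbf I_{\ell_L}).$$
Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of $\mathbf D^{-1/2}\boldsymbol\Sigma\mathbf D^{-1/2}$. Tieplova, Dörnemann and Kutta (2026) call the model $\boldsymbol\Sigma=\mathbf D$ *groupwise sphericity*. They measure departures from it by
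$$\mathcal S=\mathcal S(\boldsymbol\Sigma)=\|\mathbf D^{-1/2}\boldsymbol\Sigma\mathbf D^{-1/2}-\mathbf I_p\|=\max(\alpha_1-1,\,1-\alpha_p),$$
and test whether $\mathcal S$ exceeds a tolerance $\Delta>0$. We study the minimax version of their problem,
$$H_0:\mathcal S\le\Delta\qquad\text{versus}\qquad H_1:\mathcal S\ge\Delta'.\tag{1.1}$$

Their theory assumes that $p/n\to c\in(0,\infty)$ and that the relevant eigenvalue is a simple, supercritical spike. Some restriction is unavoidable, because a spike of size below $\sqrt c$ in a uniformly random direction cannot be detected consistently (Onatski, Moreira and Hallin, 2013). Such a spike, however, produces correlations of both signs. The leading example of Tieplova et al., weak equicorrelation, produces only positive ones. This suggests our question: *can $\mathcal S$ be estimated without a supercritical spike if all correlations are nonnegative, and how large may the panel be?*

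The answer is governed by
$$\kappa=\lim_{n\to\infty}\frac{\log^2\max(1,p/n)}{\log n}\tag{1.2}$$
and the function
$$\Phi_\kappa(\Delta)=\begin{cases}\Delta\cosh\kappa,&\Delta\le1,\\ (1+\Delta)\cosh^2(\kappa/2)-1,&\Delta\ge1.\end{cases}\tag{1.3}$$

We make three contributions. First, we construct an estimator that is uniformly consistent under positive dependence whenever $\kappa=0$. This covers the whole proportional regime and also panels with $p/n\to\infty$. Second, we show that $\kappa=0$ is necessary, and that $\Delta'=\Phi_\kappa(\Delta)$ is the exact detection boundary for (1.1) when no group is a singleton. Third, we show that in the proportional regime the optimal estimation error lies between two powers of $1/\log n$.

After a review of related work, Section 2 presents the method and the results. All proofs are in Section 3.

### 1.1 Related literature

The phase transition of the largest sample eigenvalue was found by Baik, Ben Arous and Péché (2005). Above it, spikes can be estimated by bias correction (Bai and Ding, 2012), which is the route taken by Tieplova et al. (2026). Bykhovskaya, Gorin and Sodin (2025) give confidence intervals that remain valid through the transition in signal-plus-noise models, and Dörnemann and Lopes (2025) test which side of it the data come from. These methods do not estimate a subcritical eigenvalue consistently. Kong and Valiant (2017) recover the population spectrum in Wasserstein distance, which does not control the largest eigenvalue.

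Sign information has been used in several ways. The test of Pesaran (2015) is based on the average correlation. Montanari and Richard (2016) show that a nonnegativity constraint lowers the threshold of principal component analysis for a single spike in white noise. For arbitrary spectra, the closest work is Soloff, Guntuboyina and Jordan (2020), who make the stronger assumption of nonnegative partial correlations. They prove that the constrained maximum likelihood estimator is consistent in a symmetrized Stein loss, but that its largest eigenvalue diverges when $\boldsymbol\Sigma=\mathbf I_p$ and $p\asymp n$. We are not aware of an earlier consistency result or detection boundary for the largest eigenvalue under a sign restriction alone.

Our method uses known ingredients: unbiased estimation of quadratic forms in powers of a covariance matrix (Kong and Valiant, 2018), the Chebyshev argument behind the Lanczos method (see Kuczyński and Woźniakowski, 1992), sparse eigenvalues (Berthet and Rigollet, 2013), and medians of means (see Lugosi and Mendelson, 2019). The lower bound draws on moment matching (Lepski, Nemirovski and Spokoiny, 1999) and on the cavity method (Talagrand, 2011), which El Alaoui and Jordan (2018) applied to spiked rectangular models. The additional difficulty here is that both hypotheses are easily distinguished from white noise, so they cannot be compared through it.

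## 2 Quantifying the misfit under positive dependence

### 2.1 Methodology

By the Perron–Frobenius theorem, a covariance matrix with nonnegative entries has a nonnegative leading eigenvector. If this vector is concentrated on slightly fewer than $n$ coordinates, a search over sparse directions finds its eigenvalue. Otherwise its squared inner product with
$$\mathbf u=p^{-1/2}(1,\dots,1)^\top$$
is at least $n/p$, up to logarithmic factors, because its entries cannot cancel. In that case a Chebyshev polynomial of the covariance matrix makes the eigenvalue visible in the direction $\mathbf u$.

We use the quantities
$$\nu=\log n,\qquad R=\max(1,p/n),\qquad \epsilon=\nu^{-2},\qquad s=\lfloor n/\nu^7\rfloor,$$
$$\Lambda=\log(R\nu^{10}),\qquad m=2\lfloor \nu/(2\Lambda)\rfloor,\qquad \kappa_n=\Lambda/m .$$
If $\kappa<\infty$, then $m\to\infty$ and $\kappa_n\sim\Lambda^2/\nu\to\kappa$. Throughout, $n$ is assumed large.

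Under $H_0$ the normalized spectrum lies in $[(1-\Delta)_+,1+\Delta]$. This interval has half-length $\omega(\Delta)=\min\{\Delta,(1+\Delta)/2\}$, and (1.3) can be written as
$$\Phi_\kappa(\Delta)=\Delta+\omega(\Delta)(\cosh\kappa-1).$$
With $T_m$ the Chebyshev polynomial of degree $m$, define
$$P_\Delta(x)=T_m\Big(1+\frac{x-1-\Delta}{\omega(\Delta)}\Big)=\sum_{j=0}^mc_j(\Delta)x^j .$$

Let $\mathcal N$ be an $\epsilon$-net of the unit vectors with at most $s$ nonzero entries, chosen within that set and with $|\mathcal N|\le(3p/\epsilon)^s$. For a list of numbers, $\operatorname{MoM}$ denotes the median of their averages over consecutive blocks of length $\lceil\nu^5\rceil$. Observations left over in any split are discarded.

**Algorithm 1** (estimation of $\mathcal S$ and test of $H_0$).

1. Form the differences $\mathbf z_t=(\mathbf y_{2t}-\mathbf y_{2t-1})/\sqrt2$ and split them into two halves of size $\lfloor n/4\rfloor$.
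2. On the first half, let $\hat\sigma_i^2$ be the MoM of the average squared coordinate of $\mathbf z_t$ in group $i$. Build $\hat{\mathbf D}$ from these values, replacing any zero by one. On the second half, put $\tilde{\mathbf z}_t=\hat{\mathbf D}^{-1/2}\mathbf z_t$.
3. Compute $\hat{\mathcal S}_{\rm loc}=\max_{\mathbf v\in\mathcal N}\operatorname{MoM}\{(\mathbf v^\top\tilde{\mathbf z}_t)^2\}-1$.
4. Split the second half into $m$ equal parts, and let $\hat{\mathbf S}_i$ be the average of $\tilde{\mathbf z}_t\tilde{\mathbf z}_t^\top$ over part $i$. Put $\hat M_0=1$, $\hat M_j=\mathbf u^\top\hat{\mathbf S}_1\cdots\hat{\mathbf S}_j\mathbf u$, and
$$\hat\Gamma(x)=\sum_{j=0}^mc_j(x)\hat M_j,\qquad \hat{\mathcal S}_{\rm glob}=\sup\big(\{\epsilon\}\cup\{x\ge\epsilon:\hat\Gamma(x)>2\}\big).$$
5. Return $\hat{\mathcal S}=\max(\hat{\mathcal S}_{\rm loc},\hat{\mathcal S}_{\rm glob})$. Reject $H_0$ if $\hat{\mathcal S}>\Delta+1/\nu$.

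The shape of (1.3) can be anticipated as follows. About $\log n/\log R$ moments can be estimated, and the leading eigenvector may have weight as small as $1/R$ in the direction $\mathbf u$. Since $T_m(\cosh\tau)=\cosh(m\tau)$, a polynomial of this degree compensates for that weight once $\tau>\log^2R/\log n$.

### 2.2 Theoretical guarantees

**Assumption 2.1.**

- **(A-1)** (On the dimension) The limit $\kappa\in[0,\infty]$ in (1.2) exists.
- **(A-2)** (On the data) All $\sigma_i^2$ are positive. For a fixed $K\ge3$ and all $\mathbf v\in\mathbb R^p$,
$$\mathbb E(\mathbf v^\top(\mathbf y_1-\mu))^4\le K(\mathbf v^\top\boldsymbol\Sigma\mathbf v)^2.$$
- **(A-3)** (On the dependence) All entries of $\boldsymbol\Sigma$ are nonnegative, and $\mathcal S=\alpha_1-1$.

Let $\mathcal P$ be the class of laws satisfying (A-2), and $\mathcal P_+$ the subclass that also satisfies (A-3). The partition may depend on $n$ in any way. We set $\Phi_\infty=\infty$.

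**Remark 2.1.** The independent-component model of Tieplova et al. (2026) satisfies (A-2), with $K$ the larger of $3$ and the fourth moment of the components. The algorithm does not use $K$.

The condition $\mathcal S=\alpha_1-1$ is also imposed by those authors when $c\ge1$. It always holds if $\mathcal S>1$. It follows from nonnegativity if the variances are constant within groups, since $\mathbf D^{-1/2}\boldsymbol\Sigma\mathbf D^{-1/2}-\mathbf I_p$ then has nonnegative entries.

**Example 2.1.** Let $L=1$ and $p/n\to c$, and let the data be Gaussian with unit variances. Suppose an unknown set of $h\ge2$ units is equicorrelated with correlation $\gamma/(h-1)$, where $0<\gamma<\min(1,\sqrt c)$, and all other correlations vanish. Then $\mathcal S=\gamma$. For $h=p$ this is the example of Tieplova et al., but in the subcritical range that their theory excludes. The average correlation does not determine $\gamma$ either, since $\mathbf u^\top\boldsymbol\Sigma\mathbf u=1+\gamma h/p$. The results below show that $\hat{\mathcal S}$ is consistent uniformly in $h$, and for every other pattern of nonnegative correlations with bounded $\mathcal S$.

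Our main result identifies the detection boundary.

**Theorem 2.1.** *Assume (A-1) and fix $0<\Delta<\Delta'$.*

*(a) If $\Delta'>\Phi_\kappa(\Delta)$, the rejection probability of Algorithm 1 tends to $0$ uniformly over laws in $\mathcal P$ with $\mathcal S\le\Delta$. It tends to $1$ uniformly over laws in $\mathcal P_+$ with $\mathcal S\ge\Delta'$.*

*(b) If $\Delta'<\Phi_\kappa(\Delta)$ and every group has at least two members, then for every sequence of tests*
$$\liminf_{n\to\infty}\Big(\sup_{\mathcal S\le\Delta}\mathbb P(\text{reject})+\sup_{\mathcal S\ge\Delta'}\mathbb P(\text{do not reject})\Big)\ge1,$$
*even if both suprema are restricted to centered Gaussian laws in $\mathcal P_+$. For arbitrary partitions, the same holds if $\Delta'<\Delta\cosh^2(\kappa/2)$.*

In part (a), positive dependence is needed only for power. The test keeps its level if the sign assumption is wrong.

**Corollary 2.1.** *Assume (A-1), fix $\bar\Delta>0$, and consider the laws in $\mathcal P_+$ with $\mathcal S\le\bar\Delta$. The following hold for every sequence of partitions.*

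*(a) A uniformly consistent estimator of $\mathcal S$ exists if and only if $\kappa=0$.*

*(b) If $p/n\to c\in(0,\infty)$, then uniformly*
$$|\hat{\mathcal S}-\mathcal S|=\mathcal O_{\mathbb P}\Big(\frac{(\log\log n)^4}{(\log n)^2}\Big),$$
*and no estimator has error uniformly $o_{\mathbb P}((\log n)^{-10})$.*

The positive statements rest on the following two-sided bound.

**Theorem 2.2.** *Assume (A-1) with $\kappa<\infty$. With probability tending to one uniformly over $\mathcal P$,*
$$\hat{\mathcal S}\le\mathcal S+6\epsilon(1+\mathcal S).\tag{2.1}$$
*With probability tending to one uniformly over $\mathcal P_+$,*
$$\Phi_{\kappa_n}(\hat{\mathcal S})\ge\mathcal S-6\epsilon(1+\mathcal S).\tag{2.2}$$

**Remark 2.2.** These results describe what is statistically possible. The tuning constants are chosen for the proofs, and Step 3 does not run in polynomial time. We do not know whether an efficient procedure can attain the boundary. We also leave open the exact logarithmic rate in Corollary 2.1(b), and the exact boundary when groups may be singletons.

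## 3 Proofs

### 3.1 Proof of Theorem 2.1

**Part (a).** Here $\kappa<\infty$. Under $H_0$, (2.1) gives $\hat{\mathcal S}\le\Delta+6\epsilon(1+\Delta)<\Delta+1/\nu$. Under $H_1$, (2.2) gives $\Phi_{\kappa_n}(\hat{\mathcal S})\ge\Delta'-o(1)$, whereas $\Phi_{\kappa_n}(\Delta+1/\nu)\to\Phi_\kappa(\Delta)<\Delta'$. Since $\Phi_{\kappa_n}$ is increasing, the test rejects. ∎

For part (b) we need a lemma, proved in Section 3.4. It says that the last of a long chain of factors is undetectable, even if every factor is observed in a separate data set.

Let $\pi$ be a probability vector on $\{0,\dots,k\}$ with positive entries. Let $\mathcal V_j\subset L^2(\pi)$ consist of the functions that are constant on $\{j,\dots,k\}$, and put $\mathcal V_{k+1}=\mathcal V_k$. Suppose that $w_0,\dots,w_k$ satisfy
$$\mathbb E_\pi w_j^2\le\lambda\ \text{ and }\ w_j\in\mathcal V_{j+1}\quad(j\ge0),\qquad w_j\perp\mathcal V_{j-1}\quad(j\ge1).\tag{3.1}$$
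Draw labels $x_1,\dots,x_N$ independently from $\pi$. Put $\mathbf w_j=N^{-1/2}(w_j(x_i))_{i\le N}$ and
$$\mathbf Y_j=\mathbf w_j\mathbf f_j^\top+\mathbf Z_j\in\mathbb R^{N\times n},\qquad j=0,\dots,k,$$
where all entries of the $\mathbf f_j$ and $\mathbf Z_j$ are standard normal, independent of each other and of the labels. Finally, set
$$W=\frac{\lambda}{\min_j\pi_j},\qquad \eta=(k+1)(1+\lambda)W\nu^2\frac nN,\qquad \beta=3e^4(2+\lambda)\lambda^4(k+1)^2\frac{n^2}{N^2}.$$

**Lemma 3.1.** *Let all these objects depend on $n$, and suppose that*
$$\liminf N/n>0,\quad 1\le k=O(\nu),\quad W\le n^{1/4},\quad\eta\le\nu^{-2},\quad\beta\to0,\quad n\beta^k\to0.\tag{3.2}$$
*Then the total variation distance between the laws of $(\mathbf Y_0,\dots,\mathbf Y_k)$ and $(\mathbf Y_0,\dots,\mathbf Y_{k-1},\mathbf Z_k)$ tends to zero.*

**Part (b).** We place the units in layers of geometrically decreasing size and correlate neighbouring layers. Under the alternative, the smallest layer is detached from the others.

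*Step 1: two matrices.* For $k\ge2$ and $\tau>0$, put
$$\vartheta=e^{-\tau},\qquad d=\frac{2+\vartheta+\vartheta^{-1}}4=\cosh^2(\tau/2),\qquad \pi_j\propto\vartheta^{2j}\quad(0\le j\le k).$$
The smallest weight satisfies $1/\pi_k\le(k+1)e^{2\tau k}$.

Let $\mathbf J_0$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$, with off-diagonal entries $1/4$ and diagonal $(1/2,\dots,1/2,(2+\vartheta)/4)$. It is positive definite, because
$$4\mathbf v^\top\mathbf J_0\mathbf v=v_0^2+\sum_{j=1}^k(v_{j-1}+v_j)^2+(1+\vartheta)v_k^2 .$$
Its norm lies between its average and its largest row sum, so $1-1/k\le\|\mathbf J_0\|\le1$. With $\mathbf e_0,\dots,\mathbf e_k$ the standard basis, define
$$\mathbf J_1=\mathbf J_0+\frac{\mathbf g\mathbf g^\top}{4\vartheta},\qquad\mathbf g=\vartheta\mathbf e_{k-1}-\mathbf e_k .$$
Then $\mathbf J_1$ is block diagonal. One block is $\mathbf J_0$ with $k-1$ in place of $k$, and the other is the number $d$. Hence $\mathbf J_1$ has nonnegative entries and $\|\mathbf J_1\|=d$.

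*Step 2: two random covariance matrices.* Given the labels, define $N\times N$ matrices
$$\mathbf B_\iota=\Big(\frac{(\mathbf J_\iota)_{x_ix_{l}}}{N\sqrt{\pi_{x_i}\pi_{x_{l}}}}\Big)_{i,l\le N},\qquad\iota=0,1.$$
They are positive semidefinite and have nonnegative entries. Their nonzero eigenvalues are those of $\mathbf E^{1/2}\mathbf J_\iota\mathbf E^{1/2}$, where $\mathbf E=\operatorname{diag}(\hat\pi_j/\pi_j)$ and $\hat\pi$ is the empirical law of the labels.

In all our choices of parameters, $N/n$ is bounded below, $d$ is bounded, and $k$ and $1/\pi_k$ are $n^{o(1)}$. By Chebyshev's inequality, $\|\mathbf E-\mathbf I\|\le n^{-1/4}$ except with probability at most $(k+1)\sqrt n/(N\pi_k)\to0$.

Take $a\in(0,1]$ and a bounded $\theta>0$. Choose $N$ disjoint pairs of coordinates, each within one group. If there are no singleton groups, this is possible whenever $N\le p/3$. Define $\boldsymbol\Sigma_\iota$ as follows:

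- the first members of the pairs have covariance matrix $a\mathbf I_N+\theta\mathbf B_\iota$;
- the second members have variance $2-a$, and the remaining coordinates have variance $1$;
- all other covariances vanish.

If $a=1$, no pairing is needed, and any $N\le p$ coordinates can serve as first members.

Every group average of the variances lies in $[1,1+\theta d/(N\pi_k)]$. With probability tending to one, the normalized eigenvalues of $\boldsymbol\Sigma_\iota$ therefore satisfy
$$\alpha_1=\max\{a+\theta\|\mathbf J_\iota\|,\,2-a\}+O(n^{-1/4}),\qquad\alpha_p\ge a-O(n^{-1/4}).\tag{3.3}$$
Let $\mathbb Q_\iota$ be the law of $n$ independent $\mathcal N_p(0,\boldsymbol\Sigma_\iota)$ observations, averaged over the labels.

*Step 3: reduction to Lemma 3.1.* Identify $\mathbf v\in\mathbb R^{k+1}$ with the function $x\mapsto v_x/\sqrt{\pi_x}$. This is an isometry onto $L^2(\pi)$, under which
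$$\mathcal V_j=\operatorname{span}(\sqrt\pi,\mathbf e_0,\dots,\mathbf e_{j-1}),\qquad \sqrt\pi=(\sqrt{\pi_0},\dots,\sqrt{\pi_k})^\top.$$
Direct calculation gives $\mathbf J_0\sqrt\pi=d\sqrt\pi-\sqrt{\pi_0}\,\mathbf e_0/(4\vartheta)$. Since $\mathbf J_0$ is tridiagonal, it follows that $\mathbf J_0\mathcal V_j\subset\mathcal V_{j+1}$.

Choose an orthonormal basis with $\mathcal V_j=\operatorname{span}(\mathbf h_0,\dots,\mathbf h_j)$. In this basis $\mathbf J_0$ is again tridiagonal. As $\mathbf g\perp\mathcal V_{k-1}$, the vector $\mathbf g$ is a multiple of $\mathbf h_k$, so $\mathbf J_1$ differs from $\mathbf J_0$ only in the last diagonal entry. The two Cholesky factors are thus lower bidiagonal and agree except in their last column. In other words, with $\mathbf h_{k+1}=0$,
$$\mathbf J_\iota=\sum_{j=0}^k\mathbf v_j\mathbf v_j^\top,\qquad\mathbf v_j\in\operatorname{span}(\mathbf h_j,\mathbf h_{j+1}),\qquad\|\mathbf v_j\|^2\le d,$$
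and only $\mathbf v_k$ depends on $\iota$.

The functions $w_j=\sqrt{(k+1)\theta/a}\;\mathbf v_j$ satisfy (3.1) with
$$\lambda=(k+1)\theta d/a .$$
Given the labels, $\sqrt{a/(k+1)}\sum_j\mathbf Y_j$ has independent $\mathcal N_N(0,a\mathbf I_N+\theta\mathbf B_\iota)$ columns. The other $p-N$ coordinates of the data are independent of these and have the same law in both models. Moreover, the law of $(\mathbf Y_0,\dots,\mathbf Y_{k-1},\mathbf Z_k)$ does not depend on $\iota$. Applying Lemma 3.1 for $\iota=0$ and $\iota=1$, we conclude that (3.2) implies
$$\|\mathbb Q_0-\mathbb Q_1\|_{\rm TV}\to0.\tag{3.4}$$

*Step 4: choice of parameters.* The assumptions of part (b) force $\kappa>0$. Fix $0<\tau<\kappa_1<\kappa$. Because $\tau<\kappa_1$, there is a number $\zeta$ with
$$\frac1{2\sqrt{\kappa_1}}<\zeta<\frac{\sqrt{\kappa_1}}{2\tau}.$$
Put $N=\lfloor ne^{\sqrt{\kappa_1\nu}}\rfloor$ and $k=\lceil\zeta\sqrt\nu\rceil$, so that eventually $N\le p/3$. For fixed $a$ and $\theta$ we have $\lambda\asymp\sqrt\nu$ and $W=n^{o(1)}$. Furthermore,
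$$\log\eta\le(2\tau\zeta-\sqrt{\kappa_1}+o(1))\sqrt\nu,\qquad\log\beta=-(2\sqrt{\kappa_1}+o(1))\sqrt\nu,$$
$$\log(n\beta^k)=(1-2\zeta\sqrt{\kappa_1}+o(1))\nu .$$
Hence (3.2) holds, and with it (3.4).

If there are no singleton groups, take $a=(1-\Delta)_++2\delta$ and $\theta=2\omega(\Delta)-3\delta$ for small $\delta>0$. Then $a+\theta-1=\Delta-\delta>1-a$. By (3.3), with probability tending to one both matrices satisfy (A-3), and
$$\mathcal S(\boldsymbol\Sigma_0)=\Delta-\delta+o(1),\qquad\mathcal S(\boldsymbol\Sigma_1)=\Delta-\delta+\tfrac\theta2(\cosh\tau-1)+o(1).$$
The second limit tends to $\Phi_\kappa(\Delta)$ as $\delta\downarrow0$ and $\tau\uparrow\kappa$, so it can be made larger than $\Delta'$. The sum of the two worst-case error probabilities of any test is then at least $1-\|\mathbb Q_0-\mathbb Q_1\|_{\rm TV}-o(1)\to1$.

For an arbitrary partition, take $a=1$ and $\theta=\Delta-\delta$. The two limits are now $\theta$ and $\theta\cosh^2(\tau/2)$, and the same argument applies. ∎

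### 3.2 Proof of Corollary 2.1

Suppose $\kappa=0$. Since $\Phi_{\kappa_n}(x)\le x\cosh\kappa_n$, Theorem 2.2 gives $|\hat{\mathcal S}-\mathcal S|=\mathcal O_{\mathbb P}(\epsilon+\kappa_n^2)$ uniformly, and this tends to zero. If $p/n\to c$, then $\kappa_n=O((\log\nu)^2/\nu)$, which is the upper bound in (b).

If $\kappa>0$, use Step 4 above with $a=1$ and $\theta=\bar\Delta/(2d)$. Then (3.4) holds, while $\mathcal S(\boldsymbol\Sigma_0)$ and $\mathcal S(\boldsymbol\Sigma_1)$ have distinct limits below $\bar\Delta$. This rules out uniform consistency.

For the lower bound in (b), apply Steps 1–3 with
$$N=p,\qquad a=1,\qquad\theta=\nu^{-8},\qquad k=\lceil\nu\rceil,\qquad\tau=1/k .$$
Then $\lambda=O(\nu^{-7})$, $W=O(\nu^{-6})$, $\eta=O(\nu^{-3})$ and $\beta=O(\nu^{-26})$, so (3.2) and (3.4) hold. By (3.3), with probability tending to one both matrices belong to the class, and
$$\mathcal S(\boldsymbol\Sigma_0)\le\theta+O(n^{-1/4}),\qquad\mathcal S(\boldsymbol\Sigma_1)=\theta d+O(n^{-1/4}).$$
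Since $\theta(d-1)\asymp\nu^{-10}$, an estimator with error $o_{\mathbb P}(\nu^{-10})$ would distinguish $\mathbb Q_0$ from $\mathbb Q_1$. This contradicts (3.4). ∎

### 3.3 Proof of Theorem 2.2

The $\mathbf z_t$ are centered and have covariance $\boldsymbol\Sigma$. They satisfy (A-2) with constant $(K+3)/2\le K$, and this moment inequality is preserved by linear maps. All bounds below are uniform over $\mathcal P$.

*Step 1: medians of means.* Let $\xi\ge0$ satisfy $\mathbb E\xi^2\le K(\mathbb E\xi)^2$. By Chebyshev's inequality, a block average differs from $\mathbb E\xi$ by more than $\epsilon\,\mathbb E\xi$ with probability at most $K/\nu\le1/4$. There are at least $n/(5\nu^5)$ blocks, so Hoeffding's inequality gives
$$\mathbb P\big(|\operatorname{MoM}-\mathbb E\xi|>\epsilon\,\mathbb E\xi\big)\le\exp(-n/(40\nu^5)).\tag{3.5}$$
By the Cauchy–Schwarz inequality, the variables in Step 2 of the algorithm satisfy this moment condition. Since $L\le p\le n^{1+o(1)}$, we have $|\hat\sigma_i^2/\sigma_i^2-1|\le\epsilon$ for all $i$ with probability tending to one.

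Condition on a first half for which this holds. The $\tilde{\mathbf z}_t$ are then i.i.d. with covariance $\tilde{\boldsymbol\Sigma}=\hat{\mathbf D}^{-1/2}\boldsymbol\Sigma\hat{\mathbf D}^{-1/2}$. Its eigenvalues $\tilde\alpha_j$ are those of $\boldsymbol\Sigma^{1/2}\hat{\mathbf D}^{-1}\boldsymbol\Sigma^{1/2}$, so
$$\frac{\alpha_j}{1+\epsilon}\le\tilde\alpha_j\le\frac{\alpha_j}{1-\epsilon}.\tag{3.6}$$
Because $\log|\mathcal N|\le2n/\nu^6$, (3.5) also shows that, with probability tending to one,
$$\big|\operatorname{MoM}\{(\mathbf v^\top\tilde{\mathbf z}_t)^2\}-\mathbf v^\top\tilde{\boldsymbol\Sigma}\mathbf v\big|\le\epsilon\,\mathbf v^\top\tilde{\boldsymbol\Sigma}\mathbf v\qquad\text{for all }\mathbf v\in\mathcal N.\tag{3.7}$$

*Step 2: moments.* Each $\hat{\mathbf S}_i$ averages $n'\ge n/(5m)$ observations. For fixed unit vectors $\mathbf v,\mathbf w$, (A-2) gives $\operatorname{Var}(\mathbf w^\top\hat{\mathbf S}_i\mathbf v)\le K\tilde\alpha_1^2/n'$. Summing over an orthonormal basis of vectors $\mathbf w$ yields
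$$\mathbb E\|\hat{\mathbf S}_i\mathbf v\|^2\le\tilde\alpha_1^2(1+Kp/n')\le\tilde\alpha_1^2R\nu^2 .$$
With $M_j=\mathbf u^\top\tilde{\boldsymbol\Sigma}^j\mathbf u$, write
$$\hat M_j-M_j=\sum_{i=1}^j\mathbf u^\top\tilde{\boldsymbol\Sigma}^{i-1}(\hat{\mathbf S}_i-\tilde{\boldsymbol\Sigma})\hat{\mathbf S}_{i+1}\cdots\hat{\mathbf S}_j\mathbf u .$$
The $i$th summand is centered given $\hat{\mathbf S}_{i+1},\dots,\hat{\mathbf S}_j$, so the summands are uncorrelated. Using $5Km^2\le\nu^2$ and $(R\nu^{10})^m=e^{m\Lambda}\le n$, we obtain for $j\le m$
$$\mathbb E(\hat M_j-M_j)^2\le\frac{mK}{n'}(R\nu^2)^{m-1}\tilde\alpha_1^{2j}\le\frac{(R\nu^2)^m}n\,\tilde\alpha_1^{2j}\le\nu^{-8m}\tilde\alpha_1^{2j}.$$
Thus $|\hat M_j-M_j|\le\nu^{-3m}\tilde\alpha_1^j$ for all $j\le m$, with probability at least $1-m\nu^{-2m}\to1$. We work on this event and on (3.7).

Put $\Gamma(x)=\mathbf u^\top P_x(\tilde{\boldsymbol\Sigma})\mathbf u$. The polynomial $P_x$ has leading coefficient $2^{m-1}\omega(x)^{-m}$, and all its roots lie in $[0,1+x]$. Hence
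$$\sum_j|c_j(x)|\,\tilde\alpha_1^j\le\Big(\frac{2(\tilde\alpha_1+1+x)}{\omega(x)}\Big)^m .$$
For $x\ge\epsilon$ we have $(1+x)/\omega(x)\le2\nu^2$. Consequently, for all $x\ge\epsilon$ with $\tilde\alpha_1\le(1+x)\cosh\kappa_n$,
$$|\hat\Gamma(x)-\Gamma(x)|\le\Big(\frac{4(1+\cosh\kappa_n)}\nu\Big)^m\le1.\tag{3.8}$$

*Step 3: proof of (2.1).* If $x\ge\max(\epsilon,\|\tilde{\boldsymbol\Sigma}-\mathbf I_p\|)$, then $|P_x|\le1$ on the spectrum of $\tilde{\boldsymbol\Sigma}$. So $\Gamma(x)\le1$, and (3.8) gives $\hat\Gamma(x)\le2$. Together with (3.7), this shows
$$\hat{\mathcal S}\le\max\big\{\epsilon,\ \|\tilde{\boldsymbol\Sigma}-\mathbf I_p\|,\ (1+\epsilon)\tilde\alpha_1-1\big\}.$$
Now (2.1) follows from (3.6).

*Step 4: proof of (2.2).* Under (A-3), $\tilde{\boldsymbol\Sigma}$ has nonnegative entries. It therefore has a nonnegative unit eigenvector $\mathbf v$ for $\tilde\alpha_1$. Let $t$ be the sum of squares of the entries of $\mathbf v$ other than the $s$ largest, with $t=0$ if $p\le s$.

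Suppose first that $t\le\epsilon$. Truncating $\mathbf v$ to those $s$ entries, normalizing and rounding to the net gives $\mathbf w\in\mathcal N$ with $\mathbf w^\top\mathbf v\ge1-2\epsilon$. Then $\mathbf w^\top\tilde{\boldsymbol\Sigma}\mathbf w\ge(1-4\epsilon)\tilde\alpha_1$. By (3.6) and (3.7), $\hat{\mathcal S}\ge(1-6\epsilon)\alpha_1-1$, which implies (2.2).

Suppose next that $t>\epsilon$. Each entry contributing to $t$ is at most $\|\mathbf v\|_1/s$, so $t\le\|\mathbf v\|_1^2/s$. As $\mathbf v$ is nonnegative,
$$(\mathbf u^\top\mathbf v)^2=\frac{\|\mathbf v\|_1^2}p\ge\frac{s\epsilon}p\ge\frac1{2R\nu^9}.$$
By (3.6), it suffices to show $\Phi_{\kappa_n}(\hat{\mathcal S})\ge\tilde\alpha_1-1$. This is clear if $\Phi_{\kappa_n}(\epsilon)\ge\tilde\alpha_1-1$. Otherwise choose $x>\epsilon$ with $\Phi_{\kappa_n}(x)=\tilde\alpha_1-1$. Then (3.8) applies, and
$$P_x(\tilde\alpha_1)=T_m(\cosh\kappa_n)=\cosh\Lambda\ge R\nu^{10}/2 .$$
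Since $m$ is even, $P_x\ge-1$ on $\mathbb R$. The spectral decomposition of $\tilde{\boldsymbol\Sigma}$ gives
$$\hat\Gamma(x)\ge\Gamma(x)-1\ge(\mathbf u^\top\mathbf v)^2P_x(\tilde\alpha_1)-2\ge\nu/4-2>2 .$$
Hence $\hat{\mathcal S}\ge x$, as required. ∎

### 3.4 Proof of Lemma 3.1

Replace each factor entry $f_{jt}$ by $f_{jt}\mathbf 1\{|f_{jt}|\le\nu\}$. This changes both laws by at most $2(k+1)ne^{-\nu^2/2}\to0$ in total variation, so we work with the truncated model. Below, $f$ and $f'$ are independent copies of a truncated entry. All $o(1/n)$ terms are uniform in the indices.

*Step 1: replicas.* Let $F=(\mathbf f_0,\dots,\mathbf f_k)$ and $\Theta=(x_1,\dots,x_N,F)$, and let $\mathcal Y$ be the $\sigma$-field generated by all $\mathbf Y_j$. For a $\sigma$-field $\mathcal G$, let $\Theta,\Theta'$ be independent draws from the conditional law of $\Theta$ given $\mathcal G$. We write $\langle\cdot\rangle$ for the average over these draws and $\mathbb E_{\mathcal G}=\mathbb E\langle\cdot\rangle$. Define the overlaps
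$$q_j=\mathbf w_j^\top\mathbf w_j',\qquad r_j=\mathbf f_j^\top\mathbf f_j'/N,$$
which satisfy $|q_j|\le W$ and $|r_j|\le\nu^2n/N$.

For every integer $b\ge1$, the moment $\mathbb E_{\mathcal G}q_j^b=\mathbb E\|\mathbb E[\mathbf w_j^{\otimes b}\mid\mathcal G]\|^2$ is nondecreasing in $\mathcal G$, by Jensen's inequality. The same holds for $r_j$. We will derive a recursion for
$$Q_j=\max_{l\ge j}\mathbb E_{\mathcal Y}q_l^2,\qquad U_j=\max_{l\ge j}\mathbb E_{\mathcal Y}r_l^2 .$$

Suppose $\mathcal G$ is generated by some entries of the data, and $V=S(\Theta)+Z$ is a vector of other entries, with signal $S$ and noise $Z$. Put $\mathcal L=\exp(S^\top z-\|S\|^2/2)$, and let $\mathbb E_z$ average over a standard normal $z$. Given $\mathcal G$, the density of $V$ relative to the standard normal law is $\langle\mathcal L\rangle$. For bounded $\phi=\phi(\Theta)$, Bayes' formula and a Gaussian integral give
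$$\mathbb E\big(\mathbb E[\phi\mid\mathcal G,V]\big)^2=\mathbb E\,\mathbb E_z\frac{\langle\phi\mathcal L\rangle^2}{\langle\mathcal L\rangle},\qquad\mathbb E_z\langle\phi\mathcal L\rangle^2=\langle\phi\phi'e^{S^\top S'}\rangle,\tag{3.9}$$
where primes indicate evaluation at $\Theta'$.

*Step 2: large overlaps are negligible.* Let $j\ge1$, so that $\mathbb E_\pi w_j=0$. First take $\mathcal H=\sigma(\mathcal Y,F)$ as the conditioning field. Given $F$, the rows of the data are independent. Thus $q_j$ is an average of $N$ conditionally i.i.d. variables bounded by $W$.

By Pinsker's inequality, their mean $\mathbb E[(\mathbb E[w_j(x_1)\mid\mathcal H])^2\mid F]$ is at most $2W$ times the mutual information, given $F$, between $x_1$ and the first rows of all $\mathbf Y_l$. This information is at most half the expected squared norm of the signal in those rows, and hence at most $(k+1)\lambda\nu^2n/(2N)$. The mean therefore lies in $[0,\eta]\subset[0,1/4]$.

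Monotonicity of moments and Hoeffding's lemma give, for every $\mathcal G\subset\mathcal Y$ and $t>0$,
$$\mathbb E_{\mathcal G}\cosh(tq_j)\le\mathbb E_{\mathcal H}\cosh(tq_j)\le\exp\Big(\frac t4+\frac{t^2W^2}{2N}\Big).$$
Taking $t=N/(4W^2)$ yields
$$\mathbb E_{\mathcal G}\mathbf 1\{|q_j|>1/2\}\le2e^{-N/(32W^2)}.\tag{3.10}$$

Define $\varphi(q)=\mathbb Ee^{qff'}$ and $\psi(q)=\mathbb E[ff'e^{qff'}]$. Their Taylor coefficients are nonnegative and bounded by those of the untruncated versions, $(1-q^2)^{-1/2}$ and $q(1-q^2)^{-3/2}$. For $|q|\le1/2$ this gives $\varphi(q)-1\le q^2$ and $\psi(q)^2\le3q^2$. For $|q|\le W$, both $\varphi$ and $\psi^2$ are at most $e^{2\nu^2W}$. Since $W\le n^{1/4}$ and $N/n$ is bounded below, (3.10) implies, for $j\ge1$ and $\mathcal G\subset\mathcal Y$,
$$\mathbb E_{\mathcal G}\varphi(q_j)-1\le Q_j+o(1/n),\qquad(2+\lambda)\,\mathbb E_{\mathcal G}\psi(q_j)^2\le3(2+\lambda)Q_j+o(1/n).\tag{3.11}$$

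*Step 3: removing two columns.* We have
$$\mathbb E_{\mathcal Y}r_j^2=N^{-2}\sum_{t_1,t_2}\mathbb E\big(\mathbb E[f_{jt_1}f_{jt_2}\mid\mathcal Y]\big)^2.$$
Each summand is at most $3$, so
$$U_0\le3n^2/N^2.\tag{3.12}$$

For $j\ge1$ we bound the off-diagonal summands more carefully. They are all equal, by exchangeability. Let $V$ consist of the first two columns of $\mathbf Y_j$, let $\mathcal G$ be generated by all other data, and take $\phi=f_{j1}f_{j2}$. These two factor entries are independent of $\mathcal G$ and the labels jointly, so (3.9) gives $\mathbb E_z\langle\phi\mathcal L\rangle^2=\langle\psi(q_j)^2\rangle$.

Since $f$ is symmetric and truncation only reduces its modulus, $\mathbb Ee^{fy-f^2b/2}\ge\mathbb Ee^{-f^2b/2}\ge(1+b)^{-1/2}$ for $y\in\mathbb R$ and $b\ge0$. Thus $\langle\mathcal L\rangle\ge\langle(1+\|\mathbf w_j\|^2)^{-1}\rangle$, and by Jensen's inequality
$$\frac1{\langle\mathcal L\rangle}\le1+\langle\|\mathbf w_j\|^2\rangle\le2+\lambda+W\big\langle\mathbf 1\{\|\mathbf w_j\|^2>1+\lambda\}\big\rangle .$$
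By Hoeffding's inequality the last event has probability at most $e^{-2N/W^2}$. Its contribution to (3.9) is at most $We^{2\nu^2W-2N/W^2}=o(1/n)$.

By (3.11), each off-diagonal summand is therefore at most $3(2+\lambda)Q_j+o(1/n)$. Hence
$$U_j\le\frac{n^2}{N^2}\Big(3(2+\lambda)Q_j+\frac4n\Big),\qquad j\ge1.\tag{3.13}$$

*Step 4: removing two rows.* For $j\ge1$, let $\phi=w_j(x_1)w_j(x_2)$. Expanding the square and using $\mathbb E_\pi w_j^4\le\lambda W$ gives
$$\mathbb E_{\mathcal Y}q_j^2\le\frac{\lambda W}N+\mathbb E\big(\mathbb E[\phi\mid\mathcal Y]\big)^2,$$
where $\lambda W/N\le\eta/n=o(1/n)$.

Let $V$ consist of the first two rows of all the $\mathbf Y_l$, and let $\mathcal G$ be generated by the other rows. The labels $x_1,x_2$ are independent of $(\mathcal G,F)$. So (3.9) gives $\mathbb E_z\langle\phi\mathcal L\rangle^2=\langle\Psi^2\rangle$, where
$$\Psi=\sum_{x,x'}\pi_x\pi_{x'}\,w_j(x)w_j(x')\exp\Big(\sum_{l=0}^kr_l\,w_l(x)w_l(x')\Big).$$

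If the inner sum is restricted to $l\le j-2$, the exponential belongs to $\mathcal V_{j-1}$ as a function of $x$. The whole expression then vanishes, by (3.1). Both the full and the restricted inner sum have modulus at most $\eta\le1$. The mean value theorem and the Cauchy–Schwarz inequality therefore give
$$|\Psi|\le e\sum_{l\ge j-1}|r_l|\,(\mathbb E_\pi|w_jw_l|)^2\le e\lambda^2\sum_{l\ge j-1}|r_l|.$$
By monotonicity in $\mathcal G$, we obtain $\mathbb E_{\mathcal G}\Psi^2\le e^2\lambda^4(k+1)^2U_{j-1}$.

It remains to control the denominator in (3.9). Here $\|S\|^2\le2\eta$, so Jensen's inequality gives $\langle\mathcal L\rangle\ge\exp(\langle S\rangle^\top z-\eta)$. Thus $\langle\mathcal L\rangle\ge e^{-2}$ outside a set of $z$ of Gaussian measure at most $e^{-1/(4\eta)}\le e^{-\nu^2/4}$. On the set where $\langle\mathcal L\rangle<e^{-2}$, the integrand in (3.9) is at most $W^2\langle\mathcal L\rangle\le W^2$, so this set contributes $o(1/n)$. We conclude that
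$$Q_j\le e^4\lambda^4(k+1)^2\,U_{j-1}+o(1/n),\qquad j\ge1.\tag{3.14}$$

*Step 5: conclusion.* Combining (3.12)–(3.14) with the definition of $\beta$ and with $\beta\to0$ gives
$$Q_1\le\beta+o(1/n),\qquad Q_j\le\beta Q_{j-1}+o(1/n)\quad(2\le j\le k).$$
Iterating, $Q_k\le\beta^k+o(1/n)=o(1/n)$.

Let $\mathcal G_t$ be generated by $\mathbf Y_0,\dots,\mathbf Y_{k-1}$ and the first $t-1$ columns of $\mathbf Y_k$. By (3.9) with $\phi=1$, the conditional law of column $t$ of $\mathbf Y_k$ given $\mathcal G_t$ has $\chi^2$-divergence $\langle\varphi(q_k)\rangle-1$ from the standard normal law. The Kullback–Leibler divergence is at most the $\chi^2$-divergence. By the chain rule and (3.11), the Kullback–Leibler divergence between the two laws in the lemma is, in the truncated model, at most
$$\sum_{t=1}^n\big(\mathbb E_{\mathcal G_t}\varphi(q_k)-1\big)\le nQ_k+o(1)\to0 .$$
Pinsker's inequality completes the proof. ∎

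## References

Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. *Random Matrices: Theory and Applications* 1, 1150011.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33, 1643–1697.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Annals of Statistics* 41, 1780–1815.

Bykhovskaya, A., Gorin, V. and Sodin, S. (2025). How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.

Dörnemann, N. and Lopes, M. E. (2025). Tracy–Widom, Gaussian, and bootstrap: approximations for leading eigenvalues in high-dimensional PCA. arXiv:2503.23097.

El Alaoui, A. and Jordan, M. I. (2018). Detection limits in the high-dimensional spiked rectangular model. *Conference on Learning Theory*.

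Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45, 2218–2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications* 13, 1094–1122.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19, 1145–1190.

Montanari, A. and Richard, E. (2016). Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory* 62, 1458–1484.

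Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41, 1204–1231.

Pesaran, M. H. (2015). Testing weak cross-sectional dependence in large panels. *Econometric Reviews* 34, 1089–1117.

Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

Tieplova, D., Dörnemann, N. and Kutta, T. (2026). Goodness-of-fit testing for groupwise spherical error structures. arXiv:2610.03469.
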